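\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\setlist[enumerate]{label=(\alph*),leftmargin=2.1em}

\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\Id}{\mathrm I}
\newcommand{\tp}{\mathsf T}
\newcommand{\wto}{\rightsquigarrow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
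\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{A Sharp Ridge Threshold for Self-Normalized Inference\\ from Riemannian Gradient Paths with Singular Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-normalized confidence regions from one Riemannian stochastic gradient path are valid when the gradient-noise covariance is positive definite. We determine how much regularization is needed to remove this condition. For gain exponent $\beta$, and H\"older exponents $\rho$ for the Hessian and $\nu$ for the noise, a ridge gives valid regions at every covariance rank if and only if it dominates $\max\{n^{1-\beta(1+\rho)},n^{-\beta\nu}\}$. Above this threshold an explicit critical value works. Otherwise the worst-case asymptotic coverage is zero for every fixed critical value, already in dimension two. Unregularized regions also fail for spherical means and principal components of collinear data, where curvature and the random tangent anchor replace one Brownian coordinate of the pivot by the curve $r^{1-\beta}$. As the dimension grows, coverage under this new limit law tends to zero for $\beta<3/4$ and to the nominal level for $\beta>3/4$.
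\end{abstract}

\section{Introduction}\label{sec:intro}

Intrinsic means, principal directions, and other parameters on a $d$-dimensional Riemannian manifold $\M$ are minimizers $x_\star$ of a population risk $F(x)=\E\{\ell(x;Z)\}$. An unbiased stochastic gradient $G(x,Z)$, used with gains proportional to $k^{-\beta}$, estimates $x_\star$ in one pass. The averaged iterate is asymptotically normal \citep{PJ,Trip} with covariance
\[
 \Omega=H^{-1}\Sigma H^{-1},\qquad H=\Hess F(x_\star),\qquad
 \Sigma=\E\{G(x_\star,Z)\otimes G(x_\star,Z)\}.
\]

Chang, Hu, and Liu \citep{CHL} obtain a confidence ellipsoid from such a path without estimating $\Omega$. They map the iterates to the tangent space at a burn-in iterate, called the anchor, and studentize the average by the Gram matrix of the centered partial sums. Their theorem for the full region requires $\Sigma$ to be positive definite, and so does their result that a vanishing ridge leaves its limit unchanged. They name unknown covariance rank as a direction for further work. Singular noise arises from collinear features, directional data on a great subsphere, exact measurements in least squares, and finite sums with at most $d$ terms.

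One might expect a direction without noise to make the region conservative. The statistic, however, is invariant under invertible linear maps, so it rescales that direction to unit size. Coverage then depends on the shape of the largest remainder in that direction, however small the remainder is. A ridge suppresses such terms, but it also thickens the region where the estimator is most accurate. The question is how small the ridge can be.

The Brownian bridge pivot comes from time series \citep{KVB,Lobato,Shao} and was brought to stochastic gradients as random scaling \citep{Lee}. These results assume nondegeneracy, as does the Riemannian batch-means theory of \citep{GJN}. For Wald statistics built on a consistent covariance estimator, singularity is treated by generalized inverses, eigenvalue truncation, and regularization \citep{Andrews,LB,DV}; we borrow the idea of truncation to estimate the rank. The bias of stochastic gradients at the order of the gain is also known \citep{DDB}. With nondegenerate noise it limits the rate of Gaussian approximation \citep{BNS} but does not affect asymptotic coverage. To our knowledge, neither the ridge threshold nor the limit law below has been obtained before.

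We first show that, over i.i.d. models satisfying the conditions of \citep{CHL} with no rank restriction, the threshold is
\begin{equation}\label{eq:eps}
 \varepsilon_n=\max\{n^{1-\beta(1+\rho)},\,n^{-\beta\nu}\},
\end{equation}
where $\rho$ and $\nu$ are the smoothness exponents in those conditions. This can be far below the squared remainder bound in \citep{CHL}, because the boundary term in that bound normalizes itself. We then describe what happens below the threshold in smooth models with one noiseless direction. The statistic has a new pivotal limit, and we bound its distribution explicitly. The same limit occurs on the sphere in models where symmetry rules out any bias in the noiseless direction. There it is produced by the logarithm chart at the anchor.

Section~\ref{sec:method} defines the regions, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. Technical lemmas and proofs are in the appendices.

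\section{Methodology}\label{sec:method}

Throughout, $d\ge2$, the observations $Z_k$ are i.i.d., and $x_0$ is deterministic. We write $\mathsf P_{x\to y}$ for parallel transport, $\F_k=\sigma(Z_1,\ldots,Z_k)$, and $q$ for the rank of $\Sigma$.

\subsection{Recursion and regularized region}
For a retraction $\mathcal R$, let
\begin{equation}\label{eq:sgd}
 x_k=\mathcal R_{x_{k-1}}\{-\eta_kG(x_{k-1},Z_k)\},\qquad \eta_k=\eta_0k^{-\beta}.
\end{equation}
The deterministic burn-in $b=b_n$ satisfies $b\to\infty$ and $b/n\to0$. Put $N=n-b$, $a_n=x_b$, and $v_k=\Log_{a_n}(x_k)$. The average and normalizer of \citep{CHL} are
\[
 \bar v_n=\frac1N\sum_{k=b+1}^nv_k,\qquad
 \widehat V_n=\frac1{N^2}\sum_{i=1}^NC_i\otimes C_i,\qquad
 C_i=\sum_{k=b+1}^{b+i}(v_k-\bar v_n).
\]
Given a deterministic ridge $\lambda_n\ge0$ and a critical value $c$, the confidence region is the image under $\Exp_{a_n}$ of the ellipsoid with center $\bar v_n$ and shape $c(\widehat V_n+\lambda_n\Id)/N$. Within the chart, it covers $x_\star$ exactly when $T_n(\lambda_n)\le c$, where
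\begin{equation}\label{eq:stat}
 T_n(\lambda)=\sup_u\frac{N\ip{u}{\bar v_n-\Log_{a_n}(x_\star)}^2}{\ip{u}{(\widehat V_n+\lambda\Id)u}},\qquad 0/0=0.
\end{equation}
This is the usual quadratic form whenever $\widehat V_n+\lambda\Id$ is invertible.

\subsection{Limit laws and critical values}
For a vector-valued path $f$ on $[0,1]$, with bridge $\tilde f(r)=f(r)-rf(1)$, define
\[
 \mathsf Q(f)=f(1)^\tp\Big\{\int_0^1\tilde f(r)\tilde f(r)^\tp dr\Big\}^{-1}f(1).
\]
Let $W_d$ be a standard Brownian motion in $\R^d$, and set
\[
 \cT_d=\mathsf Q(W_d),\qquad
 \cT_{d,\beta}=\mathsf Q\{r\mapsto(W_{d-1}(r),r^{1-\beta})\},\quad \tfrac12<\beta\le1,
\]
with $\cT_0=0$. We call $\cT_{d,\beta}$ the drift law. In $\cT_{d,1}$ the last coordinate is the constant one. Let $c_{d,1-\alpha}$ be the $(1-\alpha)$ quantile of $\cT_d$, and put
\[
 c^+_{d,1-\alpha}=\frac{s^3}{s-\tanh s},\qquad s=\sqrt{c_{d,1-\alpha}}.
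\]
With the 95\% values tabulated in \citep{CHL}, using $c^+_{d,1-\alpha}$ lengthens each semiaxis by 5.4\% for $d=2$ and by 1.6\% for $d=10$.

\section{Theoretical Results}\label{sec:theory}
\subsection{Assumptions}
Fix $\rho,\nu\in(0,1]$, an exponent $1/(1+\rho)<\beta<1$, a constant $\eta_0>0$, and a burn-in sequence. The following is the i.i.d. case of Assumptions 3.1--3.5 in \citep{CHL}. It involves their localized recursion $\Delta_k=\Delta_{k,n}^{\rm loc}$, $b\le k\le n$. This process starts from $\Log_{x_\star}(x_b)$ if $x_b\in\U_0$ and from zero otherwise. While it lies in $\Log_{x_\star}(\overline\U_0)$, it follows \eqref{eq:sgd} in normal coordinates with smoothly truncated increments. Elsewhere it follows the linearized update.

\begin{assumption}[Regular model of arbitrary rank]\label{ass:main}
The point $x_\star$ has precompact, strongly convex normal neighborhoods with $\overline\U_0\subset\U_1$, on which logarithms and transport are smooth. The retraction is $C^2$ on a tube over $\overline\U_0$ and maps it into $\U_1$. In addition:
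\begin{enumerate}
\item $\Pp(x_k\in\U_0\text{ for }b\le k\le n)\to1$.
\item $H$ is positive definite, and $\norm{\mathsf P_{x\to x_\star}\grad F(x)-H\Log_{x_\star}(x)}\le C\dist(x,x_\star)^{1+\rho}$ on $\U_1$.
\item On $\U_1$, the noise $\xi(x)=G(x,Z)-\grad F(x)$ is jointly measurable and centered, has bounded second moment, and satisfies $\E\norm{\mathsf P_{x\to x_\star}\xi(x)-\xi(x_\star)}^2\le C\dist(x,x_\star)^{2\nu}$.
\item $\E\norm{\Delta_k}^2\le C\eta_k$ for $b\le k\le n$ and all large $n$.
\end{enumerate}
\end{assumption}

If also $q=d$, then $T_n(0)\wto\cT_d$ \citep[Theorem 3.8]{CHL}.

\subsection{The ridge threshold}

\begin{theorem}[Validity above the threshold]\label{thm:upper}
Suppose Assumption~\ref{ass:main} holds and $\lambda_n/\varepsilon_n\to\infty$.
\begin{enumerate}
\item For every rank $q$ and every $\alpha\in(0,1)$,
\[
 \liminf_{n\to\infty}\Pp\{T_n(\lambda_n)\le c^+_{d,1-\alpha}\}\ge1-\alpha.
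\]
\item If also $\lambda_n\to0$ and $n^{1-\beta}\lambda_n\to\infty$, then $T_n(\lambda_n)\wto\cT_q$. The number $\widehat q$ of eigenvalues of $\widehat V_n$ above $\lambda_n$ then equals $q$ with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{theorem}[Failure at and below the threshold]\label{thm:lower}
Suppose $\liminf_n\lambda_n/\varepsilon_n<\infty$. For every $d\ge2$, $c<\infty$, and $\delta>0$, there is a model satisfying Assumption~\ref{ass:main}, not depending on $n$, for which
\[
 \liminf_{n\to\infty}\Pp\{T_n(\lambda_n)\le c\}\le\delta.
\]
The model is ordinary stochastic gradient descent on $\R^d$, with strongly convex $F$, $H=\Id$, and $q=d-1$.
\end{theorem}

Hence a critical value that is valid for all models exists if and only if $\lambda_n/\varepsilon_n\to\infty$. In Theorem~\ref{thm:upper}(b), the original value $c_{d,1-\alpha}$ is valid, and $c_{\widehat q,1-\alpha}$ is asymptotically exact when $q\ge1$. The condition $n^{1-\beta}\lambda_n\to\infty$ is automatic if $\beta(2+\rho)\le2$. For $\rho=1$ this includes the exponents $0.6$ and $0.65$ used in \citep{CHL}.

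For larger $\beta$, part (a) does not follow from a bound on the size of the remainder. The bound after Lemma C.7 in \citep{CHL} has square of order $\varepsilon_n+n^{\beta-1}$. With $\rho=\nu=1$ and $\beta=0.9$ it calls for a ridge above $n^{-0.1}$, whereas the threshold is $n^{-0.8}$. The boundary term responsible for $n^{\beta-1}$ oscillates rapidly, so it cannot imitate the straight partial sum path of a shifted parameter. Theorem~\ref{thm:lower} shows that the two terms in \eqref{eq:eps} can. Its proof uses a single direction $u$ in \eqref{eq:stat}. Thus the rank condition for scalar contrasts in \citep[Corollary 3.9]{CHL} cannot be dropped either.

\subsection{Smooth models below the threshold}
The models in Theorem~\ref{thm:lower} have structure at infinitely many scales. The same threshold appears in ordinary smooth models. Let
\[
 \Lambda=\int_0^\infty e^{-tH}\Sigma e^{-tH}dt,\qquad \zeta\sim\cN(0,\Lambda),
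\]
and let $F_3$ be the third derivative of $F\circ\Exp_{x_\star}$ at zero.

\begin{theorem}[Drift limit]\label{thm:smooth}
Suppose Assumption~\ref{ass:main} holds with $\rho=\nu=1$ and $\mathcal R=\Exp$. Assume that $F$ is $C^3$, that $G$ is bounded for $x\in\U_1$, and that $x_k\to x_\star$ almost surely. Let $\ker\Omega$ be spanned by a unit vector $u$ with $\E F_3[H^{-1}u,\zeta,\zeta]\ne0$. If $\beta<2/3$, or if $u$ is an eigenvector of $H$, then $T_n(\lambda_n)\wto\cT_{d,\beta}$ for every $\lambda_n=o(\varepsilon_n)$.
\end{theorem}

An example for all $1/2<\beta<1$ is least squares with one exact measurement:
\begin{equation}\label{eq:example}
 \ell(x;Z)=\frac12\sum_{i<d}(x^{(i)}-Z^{(i)})^2+\frac12\Big(x^{(d)}-\frac{1-\cos x^{(1)}}4\Big)^2,
\end{equation}
where the $Z^{(i)}$ are independent symmetric signs.

\subsection{Coverage under the drift law}
Write $p_{d,\beta}(\alpha)=\Pp(\cT_{d,\beta}\le c_{d,1-\alpha})$ for the limiting coverage of the nominal region. Define
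\[
 \gamma_j=\sqrt2\,\pi j\int_0^1(r^{1-\beta}-r)\sin(\pi jr)\,dr,\qquad
 \Psi_\beta(\kappa)=\kappa+\Big(\sum_{j\ge1}\frac{\gamma_j^2}{\kappa+\pi^2j^2}\Big)^{-1},
\]
and $K_\beta=4^{-\beta}|\cos\pi\beta|/\{\Gamma(2-\beta)\sin(\pi\beta/2)\}^2$. Let $\Phi_{\rm N}$ be the standard normal distribution function and $z_{1-\alpha}$ its quantile.

\begin{theorem}[Coverage and a transition at $3/4$]\label{thm:law}
Let $1/2<\beta\le1$.
\begin{enumerate}
\item For all $d\ge2$ and $\kappa>0$,
\[
 \Pp(\cT_d\le\kappa)\le\Pp\{\cT_{d,\beta}\le\Psi_\beta(\kappa)\}\le\Pp(\cT_{d-1}\le\kappa).
\]
Moreover, $\Psi_1(s^2)=s^3/(s-\tanh s)$.
\item For fixed $d\ge2$ and $\beta<1$, as $\alpha\to0$,
\[
 \log\frac{1-p_{d,\beta}(\alpha)}{\alpha}\sim K_\beta\{\log(1/\alpha)\}^{2-2\beta}.
\]
\item For fixed $\alpha\in(0,1)$,
\[
 \lim_{d\to\infty}p_{d,\beta}(\alpha)=
 \begin{cases}0,&\beta<3/4,\\ \Phi_{\rm N}(z_{1-\alpha}-K_{3/4}),&\beta=3/4,\\ 1-\alpha,&\beta>3/4.\end{cases}
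\]
\end{enumerate}
\end{theorem}

By (b), in every dimension the error probability exceeds its nominal value by a factor that diverges as $\alpha\to0$. By (c), one noiseless direction among many noisy ones can remove nearly all coverage.

\subsection{Geometric models}
Let $e\in\R^{d+1}$ be a unit vector and let $\mathbb S^d_e=\mathbb S^d\cap e^\perp$ be the corresponding equator. Consider $\ell(x;Z)=\psi\{\dist(x,Z)\}$ on $\mathbb S^d$. The choice $\psi(\theta)=\theta^2/2$ gives the intrinsic mean, and $\psi(\theta)=(\sin^2\theta)/2$ gives the leading principal direction of $Z$. The coordinates of $Z$ are collinear when $Z\in\mathbb S^d_e$.

\begin{proposition}[Collinear data]\label{prop:sphere}
For either loss, let $x_\star\in\mathbb S^d_e$ be a critical point of $F$, and let $\mathcal K$ be a closed ball of radius less than $\pi/8$ about it. Suppose $Z\in\mathcal K\cap\mathbb S^d_e$ almost surely and $q=d-1$. Take $x_0\in\mathcal K\setminus\mathbb S^d_e$, $\mathcal R=\Exp$, and $\eta_0<1$. Then Assumption~\ref{ass:main} holds with $\rho=\nu=1$. In each case below, $\widehat V_n$ is invertible with probability tending to one.
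\begin{enumerate}
\item If $b_n^\beta/n^{1-\beta}\to0$, then $T_n(0)\wto\cT_{d,\beta}$.
\item If $b_n^\beta/n^{1-\beta}\to\infty$, then $T_n(0)\wto\cT_{d,1}$.
\item If $\Log_a(x)$ is replaced by the graph chart $x/\ip ax-a$, then $T_n(0)\wto\cT_{d,1}$ for every burn-in.
\end{enumerate}
\end{proposition}

The burn-in $\lceil n^{1/3}\rceil$ used in \citep{CHL} falls under (a) exactly when $\beta<3/4$. In that range, as $d$ grows, the limiting coverage tends to zero in the logarithm chart and to $1-\alpha$ in the graph chart, although both use the same iterates. So the equivalence of charts in \citep[Proposition B.4]{CHL} also depends on full rank.

The reason is that the iterates approach the equator faster than any power of $k$, while the anchor remains slightly off it. In the logarithm chart at the anchor, the equator is a strictly convex hypersurface near $x_\star$, and averages of its points lie on one side of it. In the graph chart it is flat.

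\section{Discussion}\label{sec:discussion}
The rank condition in self-normalized Riemannian inference can be exchanged for a ridge, and \eqref{eq:eps} is the exact order that the ridge must exceed. The ridge is added after the pass and needs no further accumulators.

The lower bound concerns the regions in \eqref{eq:stat}, and failure occurs along a subsequence of sample sizes. It does not exclude thinner regions built from other features of the path. The limits in Theorem~\ref{thm:law} are taken after $n\to\infty$, and we report no finite-sample experiments. We do not know whether $c^+_{d,1-\alpha}$ can be replaced by $c_{d,1-\alpha}$ at conventional levels when only part (a) of Theorem~\ref{thm:upper} applies.

\clearpage
\section*{Supplementary Materials}
\appendix
\numberwithin{equation}{section}

\section{Technical Lemmas}
\subsection{Notation and earlier results}
All vectors are transported to $T_{x_\star}\M\cong\R^d$. Put $\xi_k=G(x_\star,Z_k)$, $v^\star=\Log_{a_n}(x_\star)$, and
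\[
 Y_k=\mathsf P_{a_n\to x_\star}(v_k-v^\star),\qquad S_i=\sum_{k=b+1}^{b+i}Y_k.
\]
We identify $S$ with the step function $r\mapsto S_{\lceil Nr\rceil}$, write $\norm S_2$ for its $L^2[0,1]$ norm, and set $\norm S_*=\norm S_2+\norm{S_N}$. As in \citep{CHL}, convergence of paths means convergence in $L^2$ jointly with the endpoint. Let $\iota(r)=r$ and $\iota_N(r)=\lceil Nr\rceil/N$. Then
\begin{equation}\label{eq:var}
 T_n(\lambda)=\sup_u\frac{\ip u{S_N}^2}{\norm{\ip uS-\iota_N\ip u{S_N}}_2^2+N\lambda\norm u^2}.
\end{equation}

The next lemma collects what we use from \citep{CHL}. Part (a) is their Lemmas C.3 and C.4 combined with Assumption~\ref{ass:main}(d). Part (b) is their Lemmas C.5 and C.8, and part (c) is their Proposition 3.6.

\begin{lemma}[Chang, Hu, and Liu]\label{lem:source}
Parts (a) and (b) hold under Assumption~\ref{ass:main}.
\begin{enumerate}
\item There are events $E_n$ with $\Pp(E_n)\to1$ on which $\Delta_k=\Log_{x_\star}(x_k)$ for $b\le k\le n$. For $b<k\le n$,
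\[
 \Delta_k=(\Id-\eta_kH)\Delta_{k-1}+\eta_k(-\xi_k+\tau_k+m_k),
\]
where $m_k$ is a martingale difference, $\E\norm{m_k}^2\le C\eta_k^\nu$, and $\E\norm{\tau_k}\le C\eta_k^{(1+\rho)/2}$. On $E_n$, with the differential taken at $x_{k-1}$,
\begin{equation}\label{eq:tau}
\begin{split}
 \tau_k={}&H\Delta_{k-1}-D\Log_{x_\star}[\grad F(x_{k-1})]\\
 &+\eta_k^{-1}\{\Delta_k-\Delta_{k-1}+\eta_kD\Log_{x_\star}[G(x_{k-1},Z_k)]\}.
\end{split}
\end{equation}
\item On $E_n$, $\norm{Y_k-J_n\Delta_k}\le C\norm{\Delta_k}^2$. Here $J_n$ is the derivative at zero of $\mathsf P_{a_n\to x_\star}\circ\Log_{a_n}\circ\Exp_{x_\star}$, and $J_n\to\Id$ in probability.
\item Assumption~\ref{ass:main}(d) follows from the rest of that assumption if $\E\norm{\Delta_b}^2=O(\eta_b)$ and, for some $\mu>0$, $\ip{\Log_{x_\star}(x)}{\mathsf P_{x\to x_\star}\grad F(x)}\ge\mu\dist(x,x_\star)^2$ on $\overline\U_0$.
\end{enumerate}
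\end{lemma}

Let $\Phi_{j,k}=\prod_{i=j+1}^k(\Id-\eta_iH)$, so that $\norm{\Phi_{j,k}}\le C\exp(-\mu\sum_{i=j+1}^k\eta_i)$ for some $\mu>0$. We use the standard bounds
\begin{equation}\label{eq:kernel}
 \sum_{k\ge j}\norm{\Phi_{j,k}}\le\frac C{\eta_j},\qquad
 \sum_{j=1}^k\eta_j^{1+p}\norm{\Phi_{j,k}}\le C_p\eta_k^p\quad(p\ge0),
\end{equation}
obtained by splitting the sums at $2j$ and $k/2$; compare \citep[Lemma 1]{PJ}. Thus $A_{j,l}=\eta_j\sum_{k=j}^l\Phi_{j,k}$ is bounded. Since $\Phi_{j,j+\lfloor t/\eta_j\rfloor}\to e^{-tH}$, we also have $A_{j,l}\to H^{-1}$ when $j\to\infty$ and $(l-j)\eta_j\to\infty$.

\begin{lemma}[Quadratic drift]\label{lem:drift}
Suppose $V_k=\dist(x_k,x_\star)^2$ satisfies
$\E(V_k\mid\F_{k-1})\le(1-c_0\eta_k)V_{k-1}+C_0\eta_k^2(1+V_{k-1})$ with $c_0>0$. There is $C_1$, depending only on $c_0,C_0,V_0,\eta_0,\beta$, such that $\E V_k\le C_1\eta_k$ and
\[
 \Pp\Big(\sup_{k\ge l}V_k\ge t\Big)\le C_1l^{1-2\beta}/t,\qquad l\ge C_1,\ t>0.
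\]
In particular, $x_k\to x_\star$ almost surely.
\end{lemma}

\begin{proof}
For large $k$ the conditional mean is at most $(1-c_0\eta_k/2)V_{k-1}+C_0\eta_k^2$. Iterating and using the scalar form of \eqref{eq:kernel} gives the moment bound. For such $k$, the process $V_k+C_0\sum_{i>k}\eta_i^2$ is a nonnegative supermartingale with mean $O(k^{1-2\beta})$. Apply the maximal inequality.
\end{proof}

\subsection{The linearized path}
Define $X_0=0$ and $X_k=(\Id-\eta_kH)X_{k-1}-\eta_k\xi_k$. Put $\zeta_k=X_k/\sqrt{\eta_k}$ and $S_i^0=\sum_{k=b+1}^{b+i}X_k$. Assumption~\ref{ass:main} is in force in this subsection. The normal limit in the next lemma is classical \citep{Fabian}.

\begin{lemma}[Time averages]\label{lem:ergodic}
We have $\zeta_k\wto\zeta$ and $\sup_k\E\norm{\zeta_k}^2<\infty$. For $p>-1$ and $r\in[0,1]$, with sums over $b<k\le b+\lceil Nr\rceil$,
\[
 n^{-1-p}\sum k^p\zeta_k\xrightarrow{p}0,\qquad
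 n^{-1-p}\sum k^p\zeta_k\zeta_k^\tp\xrightarrow{p}\frac{r^{1+p}}{1+p}\Lambda.
\]
\end{lemma}

\begin{proof}
In an eigenbasis of $H$ with eigenvalues $h_i$, the covariance $\Lambda_k$ of $\zeta_k$ satisfies
\[
 \Lambda_k^{ij}=[1-\{h_i+h_j+o(1)\}\eta_k]\Lambda_{k-1}^{ij}+\eta_k\Sigma^{ij}.
\]
Hence $\Lambda_k^{ij}\to\Sigma^{ij}/(h_i+h_j)=\Lambda^{ij}$. The coefficient of $\xi_j$ in $\zeta_k$ is $-\eta_k^{-1/2}\eta_j\Phi_{j,k}$. By \eqref{eq:kernel}, the norms of these coefficients have a bounded sum of squares and a sum of cubes tending to zero. Lindeberg's theorem gives $\zeta_k\wto\zeta$. Since second moments also converge, $\norm{\zeta_k}^2$ is uniformly integrable.

By truncation, it now suffices to prove the weighted law of large numbers for $f(\zeta_k)$ with $f$ bounded and Lipschitz. The expectations converge by the normal limit. For $k<l\le n$, the vector $\zeta_l-(\eta_k/\eta_l)^{1/2}\Phi_{k,l}\zeta_k$ is independent of $\zeta_k$, so
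\[
 |\mathrm{Cov}\{f(\zeta_k),f(\zeta_l)\}|\le Cn^{\beta/2}\exp\{-\mu(l-k)\eta_n\}.
\]
This tends to zero uniformly over $l-k\ge\delta n$. The remaining pairs have normalized total weight $O(\delta^{\min(1,1+p)})$. As $\delta$ is arbitrary, the variance tends to zero.
\end{proof}

\begin{lemma}[Linear approximation]\label{lem:linear}
With $\sigma=\min(\rho,\nu)$,
\[
 \Log_{x_\star}(x_n)-X_n=O_p(\eta_n^{(1+\sigma)/2}),\qquad
 \norm{S-J_nS^0}_*=O_p(\sqrt{n\varepsilon_n}).
\]
If $\rho=\nu=1$, $G$ is bounded on $\U_1$, and $x_k\to x_\star$ almost surely, then also
\begin{equation}\label{eq:square}
 \sum_{k=b}^n\norm{\Delta_k-X_k}^2=o_p(n^{1-\beta}).
\end{equation}
\end{lemma}

\begin{proof}
The difference $D_k=\Delta_k-X_k$ satisfies
\begin{equation}\label{eq:D}
 D_k=\Phi_{b,k}D_b+\sum_{j=b+1}^k\eta_j\Phi_{j,k}\tau_j+\sum_{j=b+1}^k\eta_j\Phi_{j,k}m_j.
\end{equation}
At $k=n$, the first term is smaller than any power of $n$ in probability. By \eqref{eq:kernel}, the second has expected norm $O(\eta_n^{(1+\rho)/2})$ and the third has second moment $O(\eta_n^{1+\nu})$. This proves the first claim. That claim concerns the original sequence, so it applies at index $b_n$ and gives $D_b=O_p(\eta_b^{(1+\sigma)/2})$.

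Summing \eqref{eq:D} gives
\begin{equation}\label{eq:sumD}
 \sum_{k=b+1}^lD_k=\sum_{k=b+1}^l\Phi_{b,k}D_b+\sum_{j=b+1}^lA_{j,l}\tau_j+\sum_{j=b+1}^lA_{j,l}m_j.
\end{equation}
Uniformly in $l\le n$, the first term is $O_p(n^{\beta(1-\sigma)/2})$. The second is at most $C\sum\norm{\tau_j}=O_p(n^{1-\beta(1+\rho)/2})$. The third has second moment at most $Cn^{1-\beta\nu}$ for each $l$. The chart errors in Lemma~\ref{lem:source}(b) sum to $O_p(n^{1-\beta})$. Since $\beta<1$ and $\rho\le1$, all four contributions are $O_p(\sqrt{n\varepsilon_n})$ in $\norm\cdot_*$.

For \eqref{eq:square}, the first and third terms of \eqref{eq:D} have sums of squares $O_p(1)$. By the Cauchy--Schwarz inequality and \eqref{eq:kernel}, the sum of squares of the second is at most $C\sum\norm{\tau_j}^2$. Boundedness of $G$ and \eqref{eq:tau} give $\norm{\tau_j}\le C(\norm{\Delta_{j-1}}^2+\eta_j)$ on $E_n$. Hence
$\sum\norm{\tau_j}^2\le C\max_k\norm{\Delta_k}^2\sum_k\norm{\Delta_k}^2+C=o_p(n^{1-\beta})$.
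\end{proof}

Let the rows of $P_1$ and $P_0$ be orthonormal bases of the range and kernel of $\Omega$. The span of a vector-valued path means the span of its coordinates in $L^2[0,1]$.

\begin{lemma}[The boundary term]\label{lem:boundary}
There is an invertible $q\times q$ matrix $L$ such that $N^{-1/2}P_1S^0\wto LW_q$. Moreover, $\norm{P_0S^0}_*=O_p(n^{\beta/2})$ and
\[
 \dist(\iota_N,\spn S^0)\wto\dist(\iota,\spn W_q).
\]
\end{lemma}

\begin{proof}
With $l=b+i$, summation by parts gives
\[
 HS_i^0=-\sum_{k=b+1}^l\xi_{k+1}-\frac{\zeta_{l+1}}{\sqrt{\eta_{l+1}}}
 +\frac{\zeta_{b+1}}{\sqrt{\eta_{b+1}}}+\sum_{k=b+1}^l(\eta_{k+1}^{-1}-\eta_k^{-1})X_k.
\]
By \eqref{eq:kernel}, the coefficient of $\xi_j$ in the last sum is $O(j^{\beta-1})$. The last two terms therefore have second moment $O(b^\beta+n^{2\beta-1})=o(n^\beta)$, uniformly in $l$. The second term has second moment $O(n^\beta)$. Donsker's theorem and $P_0H^{-1}\xi_k=0$ prove the first two claims.

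The range $\mathcal V$ of $\Lambda$ is the smallest $H$-invariant subspace containing the range of $\Sigma$. It contains every $X_k$ and the range of $\Omega$. Let the rows of $P_2$ be an orthonormal basis of $\mathcal V\cap\ker\Omega$. Then $\spn S^0$ is spanned by the coordinates of $f_n=N^{-1/2}P_1S^0$ and $g_n=\eta_n^{1/2}P_2S^0$. Up to $o_p(1)$ in $L^2$, the path $g_n$ equals $-\{(l+1)/n\}^{\beta/2}P_2H^{-1}\zeta_{l+1}$. Lemma~\ref{lem:ergodic} gives
\[
 \int_0^rg_n\xrightarrow{p}0\quad(0\le r\le1),\qquad
 \int_0^1g_ng_n^\tp\xrightarrow{p}\frac{P_2H^{-1}\Lambda H^{-1}P_2^\tp}{1+\beta}.
\]
The last matrix is positive definite because $H^{-1}$ preserves $\mathcal V$. The paths $f_n$ and $\iota_N$ are tight in $L^2$, so they are uniformly approximated in probability by step functions on a fixed partition. It follows that $\int f_ng_n^\tp$ and $\int\iota_Ng_n$ tend to zero in probability. Thus the Gram matrix of $(f_n,g_n)$ has an invertible block-diagonal limit, and $g_n$ contributes $o_p(1)$ to the projection of $\iota_N$.
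\end{proof}

We record one consequence for $q=d-1$. Suppose $u_n$ are random vectors such that
\begin{equation}\label{eq:transfer}
 \ip{u_n}S\xrightarrow{p}(r\mapsto r^{1-\beta'})\ \text{ in }\norm\cdot_*,\qquad
 \lambda_n(1+N\norm{u_n}^2)\xrightarrow{p}0,
\end{equation}
where $1/2<\beta'\le1$. Let $M_n$ have rows $N^{-1/2}L^{-1}P_1J_n^{-1}$ and $u_n^\tp$. Lemmas~\ref{lem:linear} and \ref{lem:boundary} give $M_nS\wto(W_{d-1},r^{1-\beta'})$. The bridges of this limit are linearly independent, because a Brownian bridge almost surely avoids any given finite-dimensional subspace. So $NM_n\widehat V_nM_n^\tp$ has an invertible limit, and $M_n$ and $\widehat V_n$ are invertible with probability tending to one. By linear invariance and continuous mapping, \eqref{eq:transfer} implies $T_n(\lambda_n)\wto\cT_{d,\beta'}$.

\subsection{Tails of the Brownian pivot}
For $q=1$ the density of the pivot is known explicitly \citep{AP}. We need two cruder facts for general $q$.

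\begin{lemma}\label{lem:pivot}
For fixed $q\ge1$, $\log\Pp(\cT_q>s^2)=-s/2+O(\log s)$ as $s\to\infty$. As $q\to\infty$, $(\sqrt{\cT_q}-2q)/(2\sqrt q)\wto\cN(0,1)$.
\end{lemma}

\begin{proof}
Let $B_1,\ldots,B_q$ be the bridges of $W_q$ and let $Q$ be their Gram matrix. Given $Q$, the vector $Q^{-1/2}W_q(1)$ is $\cN(0,Q^{-1})$, and its unconditional law is rotation invariant. Its norm $\sqrt{\cT_q}$ therefore has density
\[
 p(s)\propto s^{q-1}\E\big[(\det Q)^{1/2}\exp(-s^2\norm{B_1}_2^2/2)\big].
\]
The sine coefficients of $B_1$ are independent with variances $(\pi j)^{-2}$. The exponential factor has mean $(s/\sinh s)^{1/2}$, and tilting by it changes these variances to $(s^2+\pi^2j^2)^{-1}$. Let $M(s)$ be the tilted mean of $(\det Q)^{1/2}$.

Given the other bridges, $(\det Q)^{1/2}$ is a seminorm of $B_1$. By Jensen's inequality its mean increases with each variance. So $M(s)$ is nonincreasing and $sM(s)$ is nondecreasing. Write $s/\sinh s=e^{-s}w(s)$, where $w(s)=2s/(1-e^{-2s})$ increases and $w(s)/s^2$ decreases. Then
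\[
 \frac{p(s)}{s^qe^{-s/2}}\ \text{ is nonincreasing},\qquad
 \frac{p(s)}{s^{q-2}e^{-s/2}}\ \text{ is nondecreasing}.
\]
This proves the tail estimate. For $q\ge2$ it also places $\sqrt{\cT_q}$ stochastically between gamma laws with scale two and shapes $q-1$ and $q+1$, which gives the normal limit.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
For part (a) with $q=d$, use $T_n(\lambda_n)\le T_n(0)\wto\cT_d$ and $c^+_{d,1-\alpha}>c_{d,1-\alpha}$. Now let $q<d$ and put $R=S-J_nS^0$. For every $u$, the triangle and Cauchy--Schwarz inequalities give
\[
 \dist(\iota_N,\spn S^0)^2
 \le\Big(1+\frac{\norm R_2^2}{N\lambda_n}\Big)\big(\norm{\ip uS-\iota_N}_2^2+N\lambda_n\norm u^2\big).
\]
The first factor is $1+o_p(1)$ by Lemma~\ref{lem:linear}. Normalizing $\ip u{S_N}=1$ in \eqref{eq:var} yields
\[
 T_n(\lambda_n)\le\{1+o_p(1)\}\dist(\iota_N,\spn S^0)^{-2}.
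\]
By Lemma~\ref{lem:boundary}, the right side converges in law to $\dist(\iota,\spn W_q)^{-2}$. With $B$ the bridge of $W_{d-1}$, this limit is stochastically at most
\[
 \dist(\iota,\spn W_{d-1})^{-2}=\sup_{u,a}\frac{\{u^\tp W_{d-1}(1)+a\}^2}{\norm{u^\tp B-a\iota}_2^2}.
\]
The denominator equals $\norm{u^\tp B'+a(1-\iota)}_2^2$, where $B'(r)=-B(1-r)$ is again a bridge independent of the endpoint. The supremum therefore has the law of $\cT_{d,1}$. Section~\ref{app:law} shows, independently of this proof, that this law is continuous and satisfies Theorem~\ref{thm:law}(a). Taking $\kappa=c_{d,1-\alpha}$ there gives $\Pp(\cT_{d,1}\ge c^+_{d,1-\alpha})\le\alpha$.

For part (b), let $M_n$ have rows $P_1J_n^{-1}$ and $\lambda_n^{-1/2}P_0J_n^{-1}$. Lemmas~\ref{lem:linear} and \ref{lem:boundary} give $N^{-1/2}M_nS\wto(LW_q,0)$. Also $\lambda_nM_nM_n^\tp\to\diag(0,\Id)$ in probability. Hence, jointly with the endpoint,
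\[
 M_n(\widehat V_n\pm\lambda_n\Id)M_n^\tp\wto\diag(LQL^\tp,\pm\Id),
\]
where $Q$ is the bridge Gram matrix of $W_q$. The plus sign gives $T_n(\lambda_n)\wto\cT_q$. The minus sign and Sylvester's law of inertia give $\Pp(\widehat q=q)\to1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We shift the apparent minimizer on a sparse sequence of annuli, each matched to the size of the iterates at one sample size. Superposing separated scales is a standard device for individual lower bounds \citep[Chapter 3]{GKKW}. In the second case below, a rare observation offsets the shift, as in \citep{BS}.

\begin{proof}
We prove the bound $3\delta$ for $\delta\in(0,1)$. Choose $K$ such that $\lambda_n\le K\varepsilon_n$ for infinitely many $n$. Then choose $\vartheta\in(0,1)$ and $A>0$ with
\begin{equation}\label{eq:choice}
 \frac{(1-\vartheta)^2}{4\vartheta^2+2K/A^2}>c.
\end{equation}

\emph{The model.} Fix a unit vector $e$. Let $w$ be standard normal on $e^\perp$, let $\omega$ be independent and uniform on $(0,1)$, and set $Z=(w,\omega)$. Let $C_2$ be the first constant in \eqref{eq:kernel} for $H=\Id$. Choose $\epsilon\in(0,1)$ so small that
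\[
 \pi_\epsilon:=\int_0^1\Pp\big\{r^{-\beta/2}\norm w/\sqrt2\notin[\epsilon,1/\epsilon]\big\}\,dr\le\frac{\vartheta\delta}{5C_2}.
\]
Take a smooth radial $f:\R^d\to[0,1]$ that equals one for $\epsilon\le\norm x\le1/\epsilon$, vanishes unless $\epsilon/2\le\norm x\le2/\epsilon$, and satisfies $\norm x\norm{\nabla f(x)}\le2$. The function $\phi(x)=\ip exf(x)$ has $\norm{\nabla\phi}\le3$, and $\nabla\phi=e$ for $\epsilon\le\norm x\le1/\epsilon$.

For sample sizes $n_1<n_2<\cdots$ with $\lambda_{n_j}\le K\varepsilon_{n_j}$, put $\sigma_j=\eta_{n_j}^{1/2}$ and $h_j=A(\varepsilon_{n_j}/n_j)^{1/2}$. Set $x_0=0$, $G=\nabla\ell$, and
\[
 \ell(x;Z)=\frac12\norm{x-w}^2-\sum_j\theta_j(\omega)h_j\sigma_j\phi(x/\sigma_j).
\]
If the first term in \eqref{eq:eps} is the maximum, take $\theta_j=1$. Otherwise take
$\theta_j=1-(n_j/\delta)\mathbf 1\{\omega\le\delta/n_j\}$, which has mean zero and variance at most $n_j/\delta$.

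Require $\sigma_{j+1}<\epsilon^2\sigma_j/4$, so that the summands have disjoint supports. Both $h_j/\sigma_j$ and $n_jh_j^2$ decrease to zero as $n_j$ grows. We can therefore take $n_1$ so large that $h_j\sup\norm{\nabla^2\phi}/\sigma_j\le1/2$ and $9n_jh_j^2/\delta\le1$ for all $j$.

\emph{The assumptions.} On the $j$th support, $\norm x\ge\epsilon\sigma_j/2$. In the first case the noise is additive, and $\norm{\nabla F(x)-x}\le3h_j\le C\norm x^{1+\rho}$ there. In the second case $\nabla F(x)=x$, and the state-dependent part of the noise has second moment at most $9A^2n_j^{-\beta\nu}/\delta\le C\norm x^{2\nu}$. In both cases $x_\star=0$, $H=\Id$, $\Sigma=\Id-ee^\tp$, and $\Id/2\preceq\nabla^2F\preceq3\Id/2$. The noise has second moment at most $d$. Consequently
\[
 \E(\norm{x_k}^2\mid\F_{k-1})\le(1-\eta_k+\tfrac94\eta_k^2)\norm{x_{k-1}}^2+d\eta_k^2.
\]
Lemmas~\ref{lem:drift} and \ref{lem:source}(c) now verify Assumption~\ref{ass:main}. The constant $C_1$ in Lemma~\ref{lem:drift} does not depend on $(n_j)$. With $l_j=\lfloor b_{n_j}/2\rfloor$, we may thus choose $n_j$ recursively so that
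\[
 \Pp\Big(\sup_{k\ge l_j}\norm{x_k}\ge\epsilon\sigma_{j-1}/2\Big)\le\delta,\qquad j\ge2,
\]
whatever the later choices are. This fixes the model.

\emph{The path at $n=n_j$.} Write $h=h_j$ and $l=l_j$. Let $M$ count the indices $k<n$ with $\norm{x_k}/\sigma_j\notin[\epsilon,1/\epsilon]$. Lemmas~\ref{lem:ergodic} and \ref{lem:linear} give $x_k/\sqrt{\eta_k}\wto w/\sqrt2$, so $\E M/n\to\pi_\epsilon$ as $j\to\infty$. With probability at least $1-3\delta-o(1)$, the following all hold:
\[
 M\le n\pi_\epsilon/\delta,\qquad \sup_{k\ge l}\norm{x_k}<\epsilon\sigma_{j-1}/2,\qquad \min_{k\le n}\omega_k>\delta/n.
\]
On this event, only summands of index at least $j$ act at steps $l<k\le n$, and their multipliers equal one. Hence $y_k=\ip e{x_k}$ satisfies
\[
 y_k-h=(1-\eta_k)(y_{k-1}-h)+\eta_kt_k,\qquad l<k\le n,
\]
where $|t_k|\le4h$ and $t_k\ne0$ for at most $M$ indices. Solving this recursion and using \eqref{eq:kernel},
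\[
 \sum_{k=b+1}^n|y_k-h|\le C_2\eta_b^{-1}\norm{\Phi_{l,b}}\,|y_l-h|+4C_2hM.
\]
The first term tends to zero, while $Nh\to\infty$. The second is at most $4\vartheta nh/5$. So the sum is at most $\vartheta Nh$ for large $j$. It follows that $\ip e{S_N}\ge(1-\vartheta)Nh$ and $\max_i|\ip e{C_i}|\le2\vartheta Nh$. Taking $u=e$ in \eqref{eq:var} gives
\[
 T_n(\lambda_n)\ge\frac{(1-\vartheta)^2}{4\vartheta^2+\lambda_n/(Nh^2)}.
\]
For large $j$ we have $Nh^2\ge A^2\varepsilon_n/2$, so the right side exceeds $c$ by \eqref{eq:choice}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}
\begin{proof}
Here $\sqrt{n\varepsilon_n}=n^{1-\beta}$. We find the leading term of $\ip u{J_n^{-1}S}$ at this scale. The map in Lemma~\ref{lem:source}(b) is the identity when the anchor is $x_\star$, so its second derivative is uniformly $o_p(1)$. The chart errors therefore sum to $o_p(n^{1-\beta})$.

If $\beta<2/3$, then $\norm{\ip u{S^0}}_*=O_p(n^{\beta/2})=o_p(n^{1-\beta})$. If $u$ is an eigenvector of $H$, then $\Sigma u=0$ and $\ip u{S^0}=0$. The first and third terms of \eqref{eq:sumD} are $O_p(n^{(1-\beta)/2})$ in $\norm\cdot_*$. Only $\sum_jA_{j,l}\tau_j$ remains.

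In normal coordinates the metric is $\Id+O(\norm\Delta^2)$ and the Christoffel symbols are $O(\norm\Delta)$. Since the steps are geodesic and $G$ is bounded, the second line of \eqref{eq:tau} is $O\{\eta_k(\norm{\Delta_{k-1}}+\eta_k)\}$. The first line is $-\frac12F_3[\cdot,\Delta_{k-1},\Delta_{k-1}]+o(\norm{\Delta_{k-1}}^2)$. Almost sure convergence, \eqref{eq:square}, and the Cauchy--Schwarz inequality give
\[
 \sum_{j=b+1}^n\big\|\tau_j+\tfrac12F_3[\cdot,X_{j-1},X_{j-1}]\big\|=o_p(n^{1-\beta}).
\]
Fix $r\in(0,1]$ and $l=b+\lceil Nr\rceil$. After this substitution, replacing $A_{j,l}$ by $H^{-1}$ costs at most $C\sum_{j\le l}\norm{A_{j,l}-H^{-1}}\eta_j=o(n^{1-\beta})$ in expectation. Lemma~\ref{lem:ergodic} with $p=-\beta$ now gives
\[
 n^{\beta-1}\sum_{j=b+1}^l\ip u{A_{j,l}\tau_j}\xrightarrow{p}c_Fr^{1-\beta},\qquad
 c_F=-\frac{\eta_0\,\E F_3[H^{-1}u,\zeta,\zeta]}{2(1-\beta)}\ne0.
\]
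The left side is $O_p(1)$ uniformly in $r$, so the convergence also holds in $\norm\cdot_*$. Thus \eqref{eq:transfer} holds with $\beta'=\beta$ and $u_n=c_F^{-1}n^{\beta-1}(J_n^\tp)^{-1}u$, because $\lambda_n=o(n^{1-2\beta})$.

For \eqref{eq:example}, $H=\Id$, $u$ is the last coordinate vector, and $\E F_3[u,\zeta,\zeta]=-1/8$. Using $1-\cos t\le|t|$, we get $\ip x{\nabla F(x)}\ge\norm x^2/2$ and $\norm{\nabla F(x)}\le C\norm x$. The noise is additive and bounded, so Lemmas~\ref{lem:drift} and \ref{lem:source}(c) give the remaining conditions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}
\begin{proof}
Given the bridges, $\cT_{d,\beta}$ is a nonconstant polynomial in the independent Gaussian endpoint. Its law is therefore continuous, as is that of $\cT_d$.

For part (a), represent a scalar path $f$ by $w_0=f(1)$ and $w_j=\sqrt2\,\pi j\int_0^1\tilde f(r)\sin(\pi jr)\,dr$, so that $\norm{\tilde f}_2^2=\sum_{j\ge1}w_j^2/(\pi j)^2$. A Brownian path has independent standard normal coordinates. The path $r^{1-\beta}$ has coordinates $\gamma=(1,\gamma_1,\gamma_2,\ldots)$. Truncate all sequences and sums at a large index $J$, marked by a superscript. Put
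\[
 t=\Psi_\beta^J(\kappa)>\kappa,\qquad D=\diag(-t,\pi^2,\ldots,\pi^2J^2).
\]
Then $\cT^J_{d,\beta}\le t$ exactly when $w^\tp D^{-1}w\ge0$ on the span of $\gamma$ and $d-1$ independent standard normal vectors in $\R^{J+1}$.

We eliminate $\gamma$ by a rank-one modification; see \citep{Golub} for such eigenvalue problems. The definition of $t$ says that $\gamma^\tp(D+\kappa\Id)^{-1}\gamma=0$, and termwise comparison gives $\gamma^\tp D^{-1}\gamma>0$. Minimizing over the coefficient of $\gamma$ thus replaces $D^{-1}$ by
\[
 A=D^{-1}-\frac{D^{-1}\gamma\gamma^\tp D^{-1}}{\gamma^\tp D^{-1}\gamma}.
\]
Clearly $A\gamma=0$. The vector $v=(D+\kappa\Id)^{-1}\gamma$ is orthogonal to $\gamma$, so $v=ADv=A(\gamma-\kappa v)=-\kappa Av$. Hence $0$ and $-1/\kappa$ are eigenvalues of $A$. By interlacing, the others satisfy
\[
 \{\pi(j+1)\}^{-2}\le\mu_j\le(\pi j)^{-2},\qquad 1\le j<J.
\]
By rotation invariance, with independent standard normal $z_j\in\R^{d-1}$,
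\[
 \Pp(\cT^J_{d,\beta}\le t)=\Pp\Big(\kappa\sum_{j=1}^{J-1}\mu_jz_jz_j^\tp\succeq z_0z_0^\tp\Big).
\]
The upper bound on $\mu_j$ shows that this is at most $\Pp(\cT_{d-1}\le\kappa)$. For the other inequality, the event $\cT_d^J\le\kappa$ reads $\kappa\sum_{j=1}^J(\pi j)^{-2}\bar z_j\bar z_j^\tp\succeq\bar z_0\bar z_0^\tp$, with standard normal $\bar z_j\in\R^d$. Restrict this inequality to the hyperplane $\bar z_1^\perp$. The first summand vanishes, and the other vectors project to independent standard normal vectors of dimension $d-1$. The lower bound on $\mu_j$ then gives $\Pp(\cT_d^J\le\kappa)\le\Pp(\cT^J_{d,\beta}\le t)$.

As $J\to\infty$, the truncated statistics converge almost surely and $t\to\Psi_\beta(\kappa)$. Continuity of the laws gives both inequalities in (a). For $\beta=1$ we have $\gamma_j=\sqrt2$, and the formula for $\Psi_1$ follows from $\sum_j2/(s^2+\pi^2j^2)=(s\coth s-1)/s^2$.

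For parts (b) and (c), integration by parts shows that, when $\beta<1$,
\[
 \gamma_j=\sqrt2(1-\beta)\int_0^1r^{-\beta}\cos(\pi jr)\,dr\sim\sqrt2\,\Gamma(2-\beta)\sin(\pi\beta/2)(\pi j)^{\beta-1}.
\]
The last expression is exact for $\beta=1$. Comparison with an integral gives
\[
 \sum_{j\ge1}\frac{(\pi j)^{2\beta-2}}{s^2+\pi^2j^2}\sim\frac{s^{2\beta-3}}\pi\int_0^\infty\frac{x^{2\beta-2}}{1+x^2}\,dx=\frac{s^{2\beta-3}}{2|\cos\pi\beta|}.
\]
Hence $\Psi_\beta(s^2)-s^2\sim4^\beta K_\beta s^{3-2\beta}=o(s^2)$. In both limits, $c=c_{d,1-\alpha}\to\infty$. The solution $s$ of $\Psi_\beta(s^2)=c$ therefore satisfies
\begin{equation}\label{eq:shift}
 \sqrt c-s\sim2K_\beta(\sqrt c/2)^{2-2\beta}.
\end{equation}
By (a), $p_{d,\beta}(\alpha)$ lies between $\Pp(\cT_d\le s^2)$ and $\Pp(\cT_{d-1}\le s^2)$.

As $\alpha\to0$, Lemma~\ref{lem:pivot} gives $\sqrt c/2\sim\log(1/\alpha)$ and
$\log[\{1-p_{d,\beta}(\alpha)\}/\alpha]=(\sqrt c-s)/2+O(\log c)$. Together with \eqref{eq:shift}, this proves (b). As $d\to\infty$, the same lemma gives $\sqrt c=2d+2\sqrt d\{z_{1-\alpha}+o(1)\}$, so
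\[
 \frac{s-2d}{2\sqrt d}=z_{1-\alpha}-\{K_\beta+o(1)\}d^{3/2-2\beta}+o(1).
\]
Both bounding probabilities equal $\Phi_{\rm N}\{(s-2d)/(2\sqrt d)\}+o(1)$, which proves (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sphere}}
\begin{proof}
At distance $\theta$ from $Z$, the Hessian of the loss has eigenvalues $\psi''(\theta)$ and $\psi'(\theta)\cot\theta$. Both are at least some $\mu>0$ on a ball slightly larger than $\mathcal K$, because $\theta$ stays bounded away from $\pi/4$ there. Choose $\U_0\supset\mathcal K$ and $\U_1$ inside this ball. Each update moves a distance $\eta_k\psi'(\theta)\le\eta_k\theta$ toward $Z_k$, so the path remains in $\mathcal K$. Strong convexity and a second order expansion of $\dist(\cdot,x_\star)^2$ along the step give the hypothesis of Lemma~\ref{lem:drift}. Thus $x_k\to x_\star$ almost surely. Smoothness of the loss and Lemma~\ref{lem:source}(c) complete the verification of Assumption~\ref{ass:main}.

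Let $y_k=\ip e{x_k}$ and $\theta=\dist(x_{k-1},Z_k)$. Since $\ip e{Z_k}=0$, concavity of the sine gives
\[
 \frac{y_k}{y_{k-1}}=\frac{\sin\{\theta-\eta_k\psi'(\theta)\}}{\sin\theta}\in[1-\eta_k,\,1-\mu\eta_k].
\]
In particular $y_b\ne0$. The sum $\sum_{k=b+1}^ny_k/y_b$ lies between $\sum_{i=1}^N(1-\eta_b)^i$ and $C/\eta_b$. Hence, for each $r>0$,
\begin{equation}\label{eq:transient}
 \sum_{k=b+1}^n\frac{y_k}{y_b}\asymp b^\beta,\qquad
 \sum_{b+Nr<k\le n}\frac{y_k}{y_b}\le Ne^{-\mu Nr\eta_n}\to0.
\end{equation}

For $v=\Log_a(x)$, we have $x=a\cos\norm v+v\sin\norm v/\norm v$. Therefore
\[
 \ip ev=\frac{\norm v}{\sin\norm v}\ip ex+\ip ea\,\varphi(v),\qquad \varphi(v)=-\norm v\cot\norm v.
\]
The function $\varphi$ is smooth near zero, with Hessian $\frac23\Id$ at zero. Define a random linear functional on $T_{a_n}\mathbb S^d$ by $\mathsf l_n(w)=\ip ew/y_b-D\varphi(v^\star)[w]$. Since $\ip e{x_\star}=0$,
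\begin{align*}
 \mathsf l_n(v_k-v^\star)
 &=\frac{\norm{v_k}}{\sin\norm{v_k}}\frac{y_k}{y_b}+\varphi(v_k)-\varphi(v^\star)-D\varphi(v^\star)[v_k-v^\star]\\
 &=\{1+o(1)\}\Big(\frac{y_k}{y_b}+\frac13\norm{Y_k}^2\Big),
\end{align*}
almost surely and uniformly in $b<k\le n$. Both summands are nonnegative. Lemma~\ref{lem:source}(b), \eqref{eq:square}, and Lemma~\ref{lem:ergodic} give
\begin{equation}\label{eq:energy}
 n^{\beta-1}\sum_{k=b+1}^{b+\lceil Nr\rceil}\norm{Y_k}^2\xrightarrow{p}\frac{\eta_0\tr\Lambda}{1-\beta}\,r^{1-\beta},\qquad \tr\Lambda>0.
\end{equation}

Divide the partial sums of $\mathsf l_n(v_k-v^\star)$ by their final value. The resulting path has the form $\ip{u_n}S$ and eventually takes values in $[0,1]$. By \eqref{eq:transient} and \eqref{eq:energy}, at each $r>0$ it converges in probability to $r^{1-\beta}$ in case (a) and to one in case (b). Bounded convergence gives \eqref{eq:transfer}, which proves both cases.

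For the graph chart $\chi_a(x)=x/\ip ax-a$, Taylor's theorem gives Lemma~\ref{lem:source}(b) with $\chi_{a_n}$ in place of $\Log_{a_n}$. Nothing else about the chart was used in Lemmas~\ref{lem:linear} and \ref{lem:boundary}. Now
\[
 \frac{\ip e{\chi_{a_n}(x_k)-\chi_{a_n}(x_\star)}}{y_b}=\frac{y_k}{y_b\ip{a_n}{x_k}}=\{1+o(1)\}\frac{y_k}{y_b},
\]
with no quadratic term. By \eqref{eq:transient}, condition \eqref{eq:transfer} holds with $\beta'=1$ for every burn-in.
\end{proof}

\end{document}
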